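\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of Exponential Tracking for Entropic\\ Coverage Control Along Nonsingular Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the tracking theorem of Napolitano and di Bernardo for entropy-regularized coverage control. The domain is compact and convex, and the target density is positive, and continuously differentiable and Lipschitz in time. One identity shows that the controller is a Newton flow for the tracking errors, which therefore decay exponentially as long as the matrix inverted by the controller is nonsingular. The underlying cancellation is that of the original proof, but the blockwise calculations are no longer needed. One inequality then bounds the whole state, dual variables included, so that a solution can end in finite time only if the determinant of this matrix tends to zero. Finally, we show that such a breakdown can occur, and that nonsingularity at every state leaves the collapsed configuration as the only stationary one.
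\end{abstract}

\begin{IEEEkeywords}
Coverage control, Entropic regularization, Multi-agent systems, Newton flow, Optimal transport
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}
\IEEEPARstart{D}{eploying} a team of mobile agents according to a density is the task of coverage control~\cite{cortes2004}. When the density evolves, so do the stationary configurations of the coverage cost, and the controller has to follow them. For Voronoi partitions, Lee, Diaz-Mercado, and Egerstedt~\cite{lee2015} achieve this by inverting the Jacobian of the centroid error, which cancels the nonlinear terms in the error dynamics. This is the principle of the continuous Newton method, which Fazlyab \emph{et al.}~\cite{fazlyab2018} apply to time-varying strongly convex programs.

Optimal transport (OT) adds the requirement that all agents serve equal masses, enforced through dual variables~\cite{inoue2021}. Napolitano and di Bernardo studied time-varying targets in this setting, first without regularization~\cite{napolitano2026a} and then with an entropic term~\cite{napolitano2026b}. Their main result~\cite[Theorem~1]{napolitano2026b} states that the position and mass errors decay exponentially, provided that the inverse of a matrix $\mathbf M^\varepsilon$ is well defined. Their proof, the only one we know of, differentiates masses and barycenters separately, assembles four sensitivity matrices from two families of softmax derivatives, and works through the two block rows of the closed loop. Existence for all times is then inferred from boundedness of the positions. This last step does not examine the dual variables or a possible approach to the singular set of $\mathbf M^\varepsilon$. The latter is a recognized difficulty for Voronoi-based Newton flows~\cite{keene2026}.

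This Letter makes three contributions: (i) we derive both error laws at once from a single identity, using no result of~\cite{napolitano2026b}; (ii) we complete the existence argument with a single inequality, showing that solutions are global unless $\det\mathbf M^\varepsilon$ tends to zero in finite time; and (iii) we explain why invertibility is best required on the closure of the trajectory. The simplification in (i) is one of length and organization. We have not found a mechanism other than the Newton cancellation of~\cite{lee2015,fazlyab2018,napolitano2026b}, and we claim no credit for that idea.

\section{Mathematical Preliminaries}
We follow the notation of~\cite{napolitano2026b}. Vectors are stacked by $\mathrm{vec}(\cdot)$, the Euclidean norm is $\|\cdot\|$, and $\delta_{ij}$ is the Kronecker delta. We write $\mathbf I_N$, $\mathbf 0_N$, and $\mathbf 1_N$ for the identity matrix and the vectors of zeros and ones.

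\subsection{Entropic Regularization}
Given $\varepsilon>0$, positions $\mathbf p=\mathrm{vec}(\mathbf p_1,\dots,\mathbf p_N)\in\mathbb R^{dN}$, and dual variables $\boldsymbol\phi\in\mathbb R^N$, entropic semi-discrete OT~\cite{peyre2019} assigns to agent $i$ the fraction
\begin{equation}\label{eq:softmax}
\Pi_i(\mathbf x):=\frac{e^{\ell_i/\varepsilon}}{\sum_{j=1}^N e^{\ell_j/\varepsilon}},
\qquad \ell_i:=\phi_i-\tfrac12\|\mathbf x-\mathbf p_i\|^2,
\end{equation}
of the mass at $\mathbf x$. These weights are smooth, positive, and sum to one. They do not change when a constant is added to all $\phi_i$, and they satisfy $\partial\Pi_i/\partial\ell_j=\Pi_i(\delta_{ij}-\Pi_j)/\varepsilon$.

\subsection{Maximal Solutions}
\label{sec:ode}
Beyond calculus, the main proof uses only the standard existence and continuation theorem~\cite[Ch.~II]{hartman2002}. Let $\mathcal U$ be relatively open in $\mathbb R^n\times\mathbb R_{\ge0}$, and let $\mathbf v:\mathcal U\to\mathbb R^n$ and $\partial\mathbf v/\partial\mathbf z$ be continuous. Then $\dot{\mathbf z}=\mathbf v(\mathbf z,t)$ has a unique maximal solution from each $(\mathbf z(0),0)\in\mathcal U$, defined on an interval $[0,T)$. If $T<\infty$, then for each compact subset of $\mathcal U$, the point $(\mathbf z(t),t)$ lies outside it for all $t$ close enough to $T$.

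\section{Modeling and Problem Statement}
\label{sec:problem}
The model is that of~\cite{napolitano2026b}. The domain $\Omega\subset\mathbb R^d$ is compact and convex, and $\bar\rho(\cdot,t)$ is a positive probability density on $\Omega$ for each $t\ge0$.
\begin{assumption}\label{ass:density}
The dependence of $\bar\rho$ on time is continuously differentiable and Lipschitz.
\end{assumption}

The $N$ agents are single integrators, $\dot{\mathbf p}_i=\mathbf u_i$. The mass and the barycenter assigned to agent $i$ are
\begin{equation}\label{eq:moments}
a_i^\varepsilon:=\int_\Omega\Pi_i\bar\rho\,\mathrm d\mathbf x>0,
\quad
\mathbf b_i^\varepsilon:=\frac1{a_i^\varepsilon}\int_\Omega\mathbf x\,\Pi_i\bar\rho\,\mathrm d\mathbf x\in\Omega,
\end{equation}
and are stacked in $\mathbf a^\varepsilon$ and $\mathbf b^\varepsilon$. The coverage problem is $\min_{\mathbf p}\max_{\boldsymbol\phi}F^\varepsilon$, where
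\begin{equation*}
F^\varepsilon:=\frac1N\sum_{i=1}^N\phi_i-\varepsilon\int_\Omega\log\Big(\frac1N\sum_{j=1}^Ne^{\ell_j/\varepsilon}\Big)\bar\rho\,\mathrm d\mathbf x .
\end{equation*}
Since $\nabla_{\mathbf p_i}F^\varepsilon=a_i^\varepsilon(\mathbf p_i-\mathbf b_i^\varepsilon)$ and $\nabla_{\phi_i}F^\varepsilon=1/N-a_i^\varepsilon$, its first-order optimality conditions hold exactly when the errors
\begin{equation*}
\mathbf e_p:=\mathbf p-\mathbf b^\varepsilon,\qquad
\mathbf e_a:=\mathbf a^\varepsilon-\tfrac1N\mathbf 1_N
\end{equation*}
vanish. The control objective is to drive both to zero.

To fix the additive constant, set $\phi_N=0$, that is, $\boldsymbol\phi=\mathbf E_N\widehat{\boldsymbol\phi}$ with $\mathbf E_N:=[\,\mathbf I_{N-1}\ \ \mathbf 0_{N-1}\,]^\top$. The state and the residual,
\begin{equation*}
\mathbf z:=\mathrm{vec}(\mathbf p,\widehat{\boldsymbol\phi}),\qquad
\mathbf r(\mathbf z,t):=\mathrm{vec}(\mathbf e_p,\mathbf E_N^\top\mathbf e_a),
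\end{equation*}
then belong to $\mathbb R^n$, with $n=dN+N-1$.

\section{Entropic Coverage Control}
\label{sec:solution}
We first recall the controller. In terms of the vectors
\begin{equation*}
\mathbf g_i:=\begin{bmatrix}(\mathbf x-\mathbf b_i^\varepsilon)/a_i^\varepsilon\\1\end{bmatrix},
\qquad
\mathbf h_j:=\begin{bmatrix}\mathbf x-\mathbf p_j\\1\end{bmatrix}
=\nabla_{(\mathbf p_j,\phi_j)}\ell_j,
\end{equation*}
the definitions of the four sensitivity matrices and the two feedforward terms in~\cite{napolitano2026b} take the form
\begin{subequations}\label{eq:data}
\begin{align}
\mathbf S_{ij}&=
\begin{bmatrix}
(\mathbf S_{pb}^\varepsilon)_{ij}&(\mathbf S_{\phi b}^\varepsilon)_{ij}\\
(\mathbf S_{pa}^\varepsilon)_{ij}&(\mathbf S_{\phi a}^\varepsilon)_{ij}
\end{bmatrix}\notag\\
&:=\frac1\varepsilon\int_\Omega\mathbf g_i\,\Pi_i(\delta_{ij}-\Pi_j)\,\mathbf h_j^\top\bar\rho\,\mathrm d\mathbf x,\\
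\mathbf f_i&=\begin{bmatrix}\partial_t\mathbf b_i^\varepsilon\\ \partial_ta_i^\varepsilon\end{bmatrix}
:=\int_\Omega\mathbf g_i\,\Pi_i\,\partial_t\bar\rho\,\mathrm d\mathbf x .
\end{align}
\end{subequations}
For gains $K_x,K_\phi>0$, the closed loop is
\begin{equation}\label{eq:loop}
\dot{\mathbf z}=(\mathbf M^\varepsilon)^{-1}
\begin{bmatrix}
-K_x\mathbf e_p+\partial_t\mathbf b^\varepsilon\\
-\mathbf E_N^\top(K_\phi\mathbf e_a+\partial_t\mathbf a^\varepsilon)
\end{bmatrix},
\end{equation}
where
\begin{equation*}
\mathbf M^\varepsilon:=
\begin{bmatrix}
\mathbf I_{dN}-\mathbf S_{pb}^\varepsilon&-\mathbf S_{\phi b}^\varepsilon\mathbf E_N\\
\mathbf E_N^\top\mathbf S_{pa}^\varepsilon&\mathbf E_N^\top\mathbf S_{\phi a}^\varepsilon\mathbf E_N
\end{bmatrix}.
\end{equation*}
It is defined on $\mathcal U:=\{(\mathbf z,t):\det\mathbf M^\varepsilon(\mathbf z,t)\ne0\}$. The weights are smooth, $\Omega$ is compact, and $\partial_t\bar\rho$ is bounded, so dominated convergence applies to all the integrals above. Hence $\mathbf r$ is $C^1$, its derivatives may be taken under the integral sign, and the right-hand side of~\eqref{eq:loop} is continuous on $\mathcal U$ together with its $\mathbf z$-derivative. Section~\ref{sec:ode} therefore applies.

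\begin{theorem}[Tracking solution]\label{thm:tracking}
Let Assumption~\ref{ass:density} hold, and let $\mathbf z:[0,T)\to\mathbb R^n$ be the maximal solution of~\eqref{eq:loop} from any $(\mathbf z(0),0)\in\mathcal U$. Then:
\begin{enumerate}
\item[(i)] for all $t\in[0,T)$,
\begin{equation*}
\mathbf e_p(t)=e^{-K_xt}\mathbf e_p(0),\qquad \mathbf e_a(t)=e^{-K_\phi t}\mathbf e_a(0);
\end{equation*}
\item[(ii)] $\mathbf z$ is bounded on $[0,T)$, and either $T=\infty$ or $\det\mathbf M^\varepsilon(\mathbf z(t),t)\to0$ as $t\to T$.
\end{enumerate}
In particular, if $(\mathbf M^\varepsilon)^{-1}$ is well defined on the closure of $\{(\mathbf z(t),t):0\le t<T\}$, then $T=\infty$, and $\mathbf e_p$ and $\mathbf e_a$ tend to zero exponentially with rates $K_x$ and $K_\phi$.
\end{theorem}

\begin{IEEEproof}
(i) Let $\mathrm D$ denote the differential with respect to $(\mathbf p,\boldsymbol\phi,t)$. Applying it to $\int_\Omega(\mathbf x-\mathbf b_i^\varepsilon)\Pi_i\bar\rho\,\mathrm d\mathbf x=\mathbf 0_d$ and $\int_\Omega\Pi_i\bar\rho\,\mathrm d\mathbf x=a_i^\varepsilon$ gives
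\begin{equation}\label{eq:identity}
\mathrm D\begin{bmatrix}\mathbf b_i^\varepsilon\\a_i^\varepsilon\end{bmatrix}
=\int_\Omega\mathbf g_i\,\mathrm D(\Pi_i\bar\rho)\,\mathrm d\mathbf x
=\sum_{j=1}^N\mathbf S_{ij}\,\mathrm D\begin{bmatrix}\mathbf p_j\\\phi_j\end{bmatrix}+\mathbf f_i\,\mathrm Dt,
\end{equation}
where the second equality is the chain rule for~\eqref{eq:softmax}. Thus $\mathbf M^\varepsilon=\partial\mathbf r/\partial\mathbf z$, and~\eqref{eq:loop} reads
\begin{equation*}
\frac{\partial\mathbf r}{\partial\mathbf z}\,\dot{\mathbf z}+\frac{\partial\mathbf r}{\partial t}
=-\mathrm{diag}(K_x\mathbf I_{dN},K_\phi\mathbf I_{N-1})\,\mathbf r .
\end{equation*}
The left-hand side is $\dot{\mathbf r}$. This proves (i), because the last entry of $\mathbf e_a$ is minus the sum of the others.

(ii) At any $(\mathbf z,t)$, we have $\mathbf b_j^\varepsilon\in\Omega$, so $\|\mathbf x-\mathbf p_j\|\le R:=\operatorname{diam}\Omega+\|\mathbf e_p\|$ for $\mathbf x\in\Omega$. Keeping only the $j$th term in the denominator of~\eqref{eq:softmax} and integrating against $\bar\rho$ gives $a_i^\varepsilon\le e^{(\phi_i-\phi_j+R^2/2)/\varepsilon}$ for all $i,j$. Since $\phi_N=0$, we obtain
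\begin{equation}\label{eq:bound}
\operatorname{dist}(\mathbf p_j,\Omega)\le R,\qquad
|\phi_j|\le\tfrac12R^2-\varepsilon\log\min_ia_i^\varepsilon .
\end{equation}
By (i), $R$ does not increase along the solution, and $a_i^\varepsilon(t)$ lies between $a_i^\varepsilon(0)>0$ and $1/N$. Hence $\mathbf z$ remains in a closed ball $B$. If $T<\infty$, then for every $\eta>0$ the solution eventually stays outside the compact set $\{(\mathbf z,t)\in B\times[0,T]:|\det\mathbf M^\varepsilon|\ge\eta\}\subset\mathcal U$, so $\det\mathbf M^\varepsilon\to0$. In that case $(\mathbf z(t),t)$ has a limit point in $B\times\{T\}$, at which $\mathbf M^\varepsilon$ is singular. This gives the last assertion.
\end{IEEEproof}

The proof of (i) replaces both the sensitivity derivation and the block-row calculations of~\cite{napolitano2026b}. The proof of (ii) is longer than the corresponding sentence there, because it treats the dual variables and the singular set. Inequality~\eqref{eq:bound} adapts the familiar bound on optimal entropic potentials in terms of the cost to states that need not be optimal. Bounded dual variables serve a similar purpose in~\cite{cances2026}, for differential equations in the regularization parameter with fixed atoms.

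The statement in~\cite{napolitano2026b} does not specify where $(\mathbf M^\varepsilon)^{-1}$ is to exist. Theorem~\ref{thm:tracking} covers invertibility at every state, as well as invertibility along a solution defined for all $t\ge0$, whose graph is closed. The next result shows that the first of these readings is very restrictive. It relies on the Hadamard--Caccioppoli theorem (see~\cite{gordon1972}): if $V\subseteq\mathbb R^n$ is open and convex, and a $C^1$ map $\mathbb R^n\to V$ has an invertible Jacobian everywhere and is proper (compact subsets of $V$ have compact preimages), then it is a bijection onto $V$.

\begin{proposition}[Global invertibility forces collapse]\label{prop:collapse}
Let Assumption~\ref{ass:density} hold, fix $t\ge0$, and suppose that $\mathbf M^\varepsilon(\mathbf z,t)$ is invertible for every $\mathbf z\in\mathbb R^n$. Then the only state satisfying the first-order optimality conditions at time $t$ is
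\begin{equation}\label{eq:collapsed}
\mathbf p_1=\dots=\mathbf p_N=\int_\Omega\mathbf x\,\bar\rho(\mathbf x,t)\,\mathrm d\mathbf x,\qquad\boldsymbol\phi=\mathbf 0_N .
\end{equation}
\end{proposition}
\begin{IEEEproof}
The masses are positive and sum to one, so $\mathbf r(\cdot,t)$ takes values in the open convex set
\begin{equation*}
V:=\mathbb R^{dN}\times\Big\{\mathbf y\in\mathbb R^{N-1}:y_i>-\tfrac1N\ \forall i,\ \textstyle\sum_iy_i<\tfrac1N\Big\}.
\end{equation*}
Its Jacobian is $\mathbf M^\varepsilon$ by~\eqref{eq:identity}. On the preimage of a compact subset of $V$, the error $\mathbf e_p$ is bounded and all $N$ masses are bounded away from zero. This preimage is closed, and it is bounded by~\eqref{eq:bound}. Hence $\mathbf r(\cdot,t)$ is proper, and therefore injective. At~\eqref{eq:collapsed}, all weights equal $1/N$, so $\mathbf r=\mathbf 0_n$.
\end{IEEEproof}

\begin{remark}
As in~\cite{napolitano2026b}, Theorem~\ref{thm:tracking} concerns the errors in the first-order conditions. It does not assert that the agents approach a minimizer of the nonconvex coverage cost.
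\end{remark}

\section{Analytical Validation}
\label{sec:example}
We now show that the second alternative in Theorem~\ref{thm:tracking}(ii) does occur. Take $d=1$, $N=2$, $\Omega=[-1,1]$, $\varepsilon=1/4$, and
\begin{equation}\label{eq:example}
\bar\rho(x,t)=\tfrac12e^{-t}+\tfrac34(1-e^{-t})(1-x^2).
\end{equation}
This positive density satisfies Assumption~\ref{ass:density}. Its mean is zero, and its variance $\sigma^2(t)=\frac15+\frac2{15}e^{-t}$ falls to $\varepsilon$ at $t_1:=\log(8/3)$. The choice is guided by the collapse threshold of~\cite[Proposition~2]{napolitano2026b}, which has a counterpart in the critical temperatures of deterministic annealing~\cite{rose1990}.

\begin{proposition}[Finite-time breakdown]\label{prop:breakdown}
In this example, let $p_1(0)=-p_2(0)=s$ and $\boldsymbol\phi(0)=\mathbf 0_2$. For all sufficiently small $s>0$ and all gains $K_x,K_\phi>0$, the matrix $\mathbf M^\varepsilon$ is invertible at the initial state, and $T\le t_1$.
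\end{proposition}
\begin{IEEEproof}
For $s=0$ and $t=0$, the definitions~\eqref{eq:data} give $(\mathbf S_{pb}^\varepsilon)_{ij}=\frac43(\delta_{ij}-\frac12)$ and $(\mathbf S_{\phi a}^\varepsilon)_{11}=1$, while $\mathbf S_{\phi b}^\varepsilon$ and $\mathbf S_{pa}^\varepsilon$ vanish. Thus $\det\mathbf M^\varepsilon=-1/3$, and invertibility persists for small $s$.

At $t=0$ we have $\Pi_1=\frac12(1+\tanh(4sx))$, so $a_1^\varepsilon=a_2^\varepsilon=\frac12$ and
\begin{equation*}
b_1^\varepsilon=-b_2^\varepsilon=\int_0^1x\tanh(4sx)\,\mathrm dx=\tfrac43s+O(s^3).
\end{equation*}
Hence $w:=(p_1-p_2)-(b_1^\varepsilon-b_2^\varepsilon)$ is initially negative for small $s>0$. By Theorem~\ref{thm:tracking}(i), $w<0$ and $a_1^\varepsilon=a_2^\varepsilon=\frac12$ throughout $[0,T)$. If $p_1=p_2$ at some time, the weights would be constant in $x$, giving $b_1^\varepsilon=b_2^\varepsilon$ and $w=0$. Therefore $p_1>p_2$ on $[0,T)$, and
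\begin{equation*}
0\le\partial_x\Pi_1=4\Pi_1\Pi_2(p_1-p_2)\le p_1-p_2 .
\end{equation*}
Since $\bar\rho$ has mean zero,
\begin{equation*}
b_1^\varepsilon-b_2^\varepsilon=4\int_\Omega x\big(\Pi_1(x)-\Pi_1(0)\big)\bar\rho\,\mathrm dx\le4\sigma^2(t)(p_1-p_2).
\end{equation*}
So $w<0$ requires $\sigma^2(t)>1/4$, that is, $t<t_1$.
\end{IEEEproof}

Here the state is bounded and $\mathbf M^\varepsilon$ is invertible at every time at which the solution exists, yet the solution is not global. Thus the closure cannot be omitted from the last assertion of Theorem~\ref{thm:tracking}.

\section{Conclusion}
We reduced the tracking theorem of~\cite{napolitano2026b} to two facts about the residual: its Jacobian is $\mathbf M^\varepsilon$, and bounded position errors together with masses bounded away from zero confine the state. Under Assumption~\ref{ass:density}, the first gives exponential decay as long as the solution exists. The second gives existence for all times unless $\det\mathbf M^\varepsilon$ tends to zero in finite time. Finding checkable conditions that keep noncollapsed trajectories away from the singular set is left open.

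\end{document}
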